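# A Fourth-Root Law for Collaborative Value Estimation Under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents each interact with a random perturbation of one true Markov model. We determine how accurately they can learn its value function. Let $H$ be the effective horizon, and let the transition probabilities carry centered relative errors of size $\Delta$, independent across agents and states. The simulation lemma bounds the resulting error by $\Delta H^2/\sqrt N$, and a relative entropy argument gives $\Delta H^{3/2}/\sqrt N$. We prove that the minimax error is of order $\min\{H,\Delta H^{5/4}/\sqrt N\}$. Relative to the range of the value function, mismatch therefore compounds as the *fourth root* of the horizon. The upper bound holds on every finite Markov chain, with no logarithms and no dependence on the number of states or the mixing time. A federated temporal difference method that exchanges only value estimates attains it. We also find the exact order of the error with finitely many samples, and with mismatch that is correlated within blocks of states. Finally, control is strictly harder than evaluation: accuracy $\varepsilon$ takes order $\Delta^2H^{5/2}/\varepsilon^2$ agents for evaluating a policy, but order $\Delta^2H^3/\varepsilon^2$, up to a logarithm, for choosing one.

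## 1 Introduction

Federated reinforcement learning (FedRL) pools the experience of agents whose environments are similar but rarely equal. Beikmohammadi, Khirirat, Richtárik and Magnússon [2] proposed to regard these environments as noisy copies of one true model, and asked whether the agents can recover its value function together. For temporal difference (TD) learning, their bounds contain a mismatch term that decreases as $1/\sqrt N$ and grows at least as $H^2$, where $H=1/(1-\gamma)$. They give no lower bound, and they leave control open.

This term deserves an exact answer, because neither more samples nor more iterations reduce it. It decides how many robots, users or simulators are needed. We therefore ask: *how many noisy models does it take to learn the true value function to a given accuracy?*

A natural guess is that the number grows as $H^3$, like the number of samples needed per state [1, 8]. For relative errors, the notion of heterogeneity used in [19], this guess is correct when the errors are fully correlated across states. It is wrong when they are independent, although cancellation is far from automatic. An agent meets the same error every time it returns to a state, and the errors themselves change where it returns.

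**Contributions.**

- We prove a **simulation lemma for random errors** (Theorem 1). On every Markov chain, independent centered relative errors of size $\Delta$ move the value by $O(\Delta H^{5/4})$ in root mean square.
- We determine the **minimax error of federated policy evaluation** up to a universal constant (Theorems 2 and 3). The result covers relative mismatch, general centered mismatch and sampling noise together.
- We find the **cost of correlation** (Theorem 4). If errors may be dependent within blocks of $m$ states, the number of agents needed is multiplied by $\min\{m,\sqrt H\}$.
- We **separate control from evaluation** (Theorem 5). With an exact simulator, the two tasks have the same horizon dependence. Under mismatch, control needs $\sqrt H$ times as many agents.

The table gives the order of the number of agents that is necessary and sufficient for error $\varepsilon\le cH$, whenever that number exceeds one.

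| Relative errors of size $\Delta$ | Task | Number of agents |
|---|---|---|
| independent across states | evaluation | $\Delta^2H^{5/2}/\varepsilon^2$ |
| dependent within blocks of $m$ states | evaluation | $\min\{m,\sqrt H\}\,\Delta^2H^{5/2}/\varepsilon^2$ |
| independent across states and actions | control | $\Delta^2H^{3}/\varepsilon^2$, up to a logarithm |

## 2 Related Work

### 2.1 Single-agent Evaluation and Perturbed Markov Chains

**Worst-case perturbations.** The simulation lemma [5] turns a total variation error $\Delta$ into a value error $O(\Delta H^2)$. Lobel and Parr [9] found its tight form. For relative errors, O'Cinneide [12] bounded the change of the stationary distribution in terms of the number of states, and Thiede, Van Koten and Weare [17] identified the sensitivity of each entry through hitting probabilities. Zuckerman [22] studied reversible chains under adversarial relative errors, with a tolerance that scales as the inverse square root of a mixing parameter. These results do not use cancellation between errors.

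**Random perturbations.** For multinomial sampling error, Mannor et al. [11] approximated the bias and variance of the plug-in value. The optimal number of samples per state is $H^3/\varepsilon^2$ up to logarithms [1, 8], and TD learning attains the corresponding rate along one trajectory [14]. On the line, a walk with independently perturbed transitions is Sinai's walk [16]. Its weak-disorder scaling limit [15] shows that disorder of size $\Delta$ becomes visible after about $\Delta^{-4}$ steps. This example suggests the exponent $1/4$. Our upper bound shows that no Markov chain, reversible or not, has a more sensitive discounted value.

### 2.2 Federated RL

**Homogeneous environments.** Linear speedup under Markovian sampling is established in [6, 21]. There is no mismatch term in that setting.

**Heterogeneous environments.** The analyses in [4, 10, 19, 20] treat the environments as fixed, and study convergence to an averaged solution or to a neighborhood of each agent's own solution. Leskelä and Dreveton [7] estimate a common transition matrix from heterogeneous paths. The closest work is [2], from which we take the problem of recovering a true value function from centered random models. It measures mismatch in the spectral norm, whereas we use variances and independence across states, so neither set of assumptions contains the other. On the nearest-neighbor walks in our lower bound, the spectral and relative errors have the same order. Our proofs do not use the results of [2].

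## 3 Model and Background

**Markov reward process.** Fix a policy, a finite state space $\mathcal S$, a known reward $r:\mathcal S\to[0,1]$ and a discount factor $\gamma\in(0,1)$. A transition matrix $Q$ has the value function
$$V_Q=(I-\gamma Q)^{-1}r\in[0,H]^{\mathcal S},\qquad H=\frac1{1-\gamma}.$$
The true matrix is $P$, and the target is $V=V_P$. We write $Q_s$ for row $s$, and $Q_sf=\sum_zQ(s,z)f(z)$.

**Error criterion.** For an estimator $\hat V$, let
$$\operatorname{err}(\hat V)=\max_{s\in\mathcal S}\big(\mathbb E|\hat V(s)-V(s)|^2\big)^{1/2}.$$
The expectation covers both the environments and the samples. This quantity dominates the root mean square error over states. Throughout, $C$ and $c$ denote positive universal constants, which we do not optimize.

## 4 Single-Agent Evaluation under Random Mismatch

In an irreducible environment $\hat P$, TD(0) with the usual decreasing step sizes converges to $V_{\hat P}$ [18]. Its limiting error is therefore $V_{\hat P}-V$.

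**Theorem 1 (Single agent).** *Let $\hat P$ be a random transition matrix with independent rows and mean $P$. Suppose that*
$$\mathbb E|\hat P(s,z)-P(s,z)|^4\le\Delta^4P(s,z)^4\qquad\text{for all }s,z.$$
*Then*
$$\operatorname{err}(V_{\hat P})\le C\Delta H^{5/4},\qquad \|\mathbb EV_{\hat P}-V\|_\infty\le C\Delta^2H^{3/2}.$$

*Remark 1.* Two facts explain the exponent (Lemma 2). In units of $\Delta H$, the influence of any one state on the value is at most $1$, however often the state is visited. The sum of all influences is at most $\sqrt H$. Their Euclidean norm is therefore at most $H^{1/4}$. The proof must go beyond this linear calculation, since the theorem is informative up to $\Delta\approx H^{-1/4}$. At that level, trajectories of length $H$ under $P$ and $\hat P$ can have almost singular laws.

*Remark 2.* The fourth moment cannot be replaced by a moment of order $k\in[1,4)$. For $H\ge10$, take states $0,\dots,L$ with $L=\lceil H\rceil$. Only $L$ is rewarded, and it is absorbing. Every other state stays or advances with probability $1/2$. Jensen's inequality gives $V(0)\ge H\gamma^{2L}\ge H/64$.

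Independently make each of these other states absorbing with probability $\pi=5/H$, and otherwise let it advance with probability $1/(2-2\pi)$. This perturbation is centered. Its relative errors have $L^k$ norm at most $(10/H)^{1/k}=o(H^{-1/4})$. Yet $V_{\hat P}(0)=0$ with probability at least $1-e^{-5}$.

## 5 Extension to Federated Evaluation

Agent $i\in\{1,\dots,N\}$ now has a random transition matrix $\hat P_i$. The agents need not have identically distributed matrices.

**Assumption 1.** The rows $\hat P_{i,s}$ are independent over $(i,s)$ and have means $P_s$. There are $\Delta,\sigma\in[0,1]$ such that, for all $i,s$ and $f:\mathcal S\to\mathbb R$,
$$\operatorname{Var}(\hat P_{i,s}f)\le\Delta^2(P_s|f|)^2+\sigma^2P_sf^2.\tag{1}$$

By Minkowski's inequality, (1) with $\sigma=0$ says exactly that each entry has standard deviation at most $\Delta P(s,z)$. The second term covers mismatch that is not small in the relative sense. Every centered row satisfies (1) with $\sigma=1$.

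Each agent keeps the first $n$ transitions that it observes out of each state. We call their endpoints $z_{i,s,1},\dots,z_{i,s,n}$, and allow two regimes.

- Under **i.i.d. sampling**, starting states are drawn from a distribution with full support.
- Under **Markovian sampling**, the agent follows one trajectory of $\hat P_i$, which we then assume to be irreducible almost surely.

We write $n=\infty$ when each agent knows its own matrix. The sample average in Algorithm 1 is then an expectation.

> **Algorithm 1: Federated TD(0) with balanced replay**
>
> **Initialize** $V^{(0)}=0$ and choose $\beta\in(0,1]$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Each agent computes, for every $s$,
> $$V_i^{(t)}(s)=V^{(t)}(s)+\frac1n\sum_{k=1}^n\big[r(s)+\gamma V^{(t)}(z_{i,s,k})-V^{(t)}(s)\big].$$
> 2. The server broadcasts $V^{(t+1)}=V^{(t)}+\frac\beta N\sum_i\big(V_i^{(t)}-V^{(t)}\big)$.

This is a batch variant of FedTD(0) [2]. We use equal counts because online updates weight each agent's row by a visit frequency that itself depends on the mismatch.

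### 5.1 Analysis for Independent Mismatch

**Theorem 2 (Federated upper bound).** *Let $N\ge2$ and let Assumption 1 hold. In either sampling regime, Algorithm 1 satisfies*
$$\operatorname{err}(V^{(T)})\le H\Big(1-\frac\beta H\Big)^T+C\sqrt{\frac{\Delta^2H^{5/2}+(\sigma^2+1/n)H^3}{N}}.$$

**Theorem 3 (Federated lower bound).** *Let $H\ge2$, $N\ge1$, $1\le n\le\infty$ and $\Delta,\sigma\in[0,1]$. For every estimator based on all the agents' retained data, there is an instance satisfying Assumption 1, with $O(\sqrt H)$ states, on which*
$$\operatorname{err}(\hat V)\ge c\min\Bigg\{H,\ \sqrt{\frac{\Delta^2H^{5/2}+(\sigma^2+1/n)H^3}{N}}\Bigg\}.$$

*Remark 3.* The iterates stay in $[0,H]^{\mathcal S}$. Once the transient has decayed, the two bounds therefore match for all parameter values with $N\ge2$. When $\sigma=0$, each agent benefits from up to order $\sqrt H/\Delta^2$ samples per state. Beyond that point, only more agents improve the order of the error. Mixing affects the time needed to collect the samples, but does not enter the error bound.

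*Remark 4.* The case $n=\infty$ of Theorem 3 applies to every sampling and communication protocol. Its instances have absorbing states. Mixing all their matrices with the uniform matrix, at an arbitrarily small known weight, makes them irreducible and preserves the conclusion.

*Remark 5.* Collaboration also helps qualitatively. By Remark 2, Theorem 2 fails for $N=1$, because rare traps dominate the error. With two agents, a variance bound is enough.

*Remark 6.* Suppose that the agents are independent and each satisfies the hypothesis of Theorem 1. Averaging the local solutions $V_{\hat P_i}$ once gives error at most $C(\Delta H^{5/4}/\sqrt N+\Delta^2H^{3/2})$. A single exchange is thus optimal when $N\le1/(\Delta^2\sqrt H)$.

### 5.2 Analysis for Correlated Mismatch

One faulty component may affect many states. We next allow arbitrary dependence within groups of states.

**Assumption 2.** The states are partitioned into blocks of size at most $m$, where $1\le m\le|\mathcal S|$. The submatrices $(\hat P_{i,s})_{s\in B}$ are independent over agents $i$ and blocks $B$. Moreover, $\mathbb E\hat P_i=P$ and $|\hat P_i-P|\le\Delta P$ entrywise, with $0<\Delta\le1/2$.

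The choice $m=|\mathcal S|$ requires no independence across states.

**Theorem 4 (Federated, correlated mismatch).** *Put*
$$P^\circ=\frac1N\sum_i\hat P_i,\qquad \ell=\min\{|\mathcal S|,\sqrt H\},\qquad\kappa_m=\frac{\Delta^2\,\ell\,\min\{m,\ell\}}N.$$

*(a) Under Assumption 2, for every $N\ge1$ and $\nu\in(0,1)$, with probability at least $1-\nu$,*
$$\|V_{P^\circ}-V\|_\infty\le CH\sqrt{\kappa_m\log(2|\mathcal S|/\nu)}.$$
*In either sampling regime, Algorithm 1 satisfies*
$$\operatorname{err}(V^{(T)})\le H(1-\beta/H)^T+CH\sqrt{\kappa_m}+C\sqrt{H^3/(Nn)}.$$

*(b) Let $H\ge2$ and $|\mathcal S|\ge3$. Even when $n=\infty$, every estimator has error at least $cH\min\{1,\sqrt{\kappa_m}\}$ on some instance satisfying Assumption 2.*

*Remark 7.* The critical block size is $\sqrt H$. Blocks of size $o(\sqrt H)$ need $o(\Delta^2H^3/\varepsilon^2)$ agents. Blocks of size $\sqrt H$ are already as harmful as arbitrary dependence.

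## 6 Extension to Control

Consider a Markov decision process with a finite action set $\mathcal A$ and known rewards in $[0,1]$. Suppose that the rows $\hat P_i(\cdot\mid s,a)$ are independent over $(i,s,a)$, that $\mathbb E\hat P_i=P$, and that $|\hat P_i-P|\le\Delta P$ entrywise with $0<\Delta\le1/2$. The learner receives all $N$ models and returns a stationary, possibly randomized policy $\hat\mu$. Let $V^{\hat\mu}$ be its value in the true model, and let $V^*$ be the optimal value there.

**Theorem 5 (Federated control).** *A deterministic optimal policy of the averaged model satisfies*
$$\mathbb E\|V^*-V^{\hat\mu}\|_\infty\le C\Delta H^{3/2}\sqrt{\frac{\log(2|\mathcal S||\mathcal A|)}N}.$$
*Conversely, let $H\ge16$. For every learner, there is an instance with two actions and at most $\sqrt H$ states on which*
$$\mathbb E\|V^*-V^{\hat\mu}\|_\infty\ge c\min\Big\{H,\frac{\Delta H^{3/2}}{\sqrt N}\Big\}.$$

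*Remark 8.* Every fixed policy induces matrices that satisfy Assumption 2 with $m=1$. Hence, when $\Delta^2\sqrt H\ll N\ll\Delta^2H$, the agents can evaluate any prescribed policy with error $o(H)$, while every learner loses $\Omega(H)$ on some control problem. Evaluation needs only an aggregate of the local drifts, in which errors cancel. Control needs the better action at most of the individual states.

## 7 Conclusion

Independent relative mismatch compounds as the fourth root of the horizon, and the walk on a line is the worst case up to constants. This fixes the number of agents needed for policy evaluation. Correlation across $\sqrt H$ states restores the square root, and so does the need to choose actions.

These results concern statistical accuracy. We have not optimized communication: Algorithm 1 with $\beta=1$ uses $O(H\log(H/\varepsilon))$ rounds. We also make no claim that online FedTD(0) with unbalanced local steps attains the same rate.

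## Appendix A: Notation

For a transition matrix $Q$, let $G_Q=(I-\gamma Q)^{-1}$. Its entries are nonnegative and its rows sum to $H$. We work with the normalized value $v_Q=V_Q/H\in[0,1]^{\mathcal S}$. The normalized TD error at state $y$ is the function
$$\delta_y(z)=(1-\gamma)r(y)+\gamma v_Q(z)-v_Q(y)=\gamma\big(v_Q(z)-Q_yv_Q\big).$$
It depends on $Q$ and satisfies $Q_y\delta_y=0$. For a fixed starting state $s$, define
$$I_Q(y)=G_Q(s,y)\,Q_y|\delta_y|,\qquad W_Q(y)=G_Q(s,y)\Big(\frac1H+Q_y\delta_y^2\Big).$$
We call $I_Q(y)$ the influence of $y$, and put $I_Q(B)=\sum_{y\in B}I_Q(y)$.

The chain is denoted by $(s_t)$. We let $\zeta$ be an independent time with $\Pr(\zeta=t)=(1-\gamma)\gamma^t$. Then $s_\zeta$ has law $G_Q(s,\cdot)/H$, and $v_Q(s)=\mathbb E_sr(s_\zeta)$.

## Appendix B: Basic Inequalities

Lemma 1 is a first-passage decomposition of the kind behind the entrywise bounds in [17].

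**Lemma 1.** *Fix a state $y$ and all rows of $Q$ except $Q_y$. There are functions $u,q,\varphi,\psi$ on $\mathcal S$, not depending on $Q_y$, with*
$$u\ge0,\qquad0\le q\le1,\qquad0\le\varphi\le\psi,\qquad1/H\le\psi\le1,$$
*such that*
$$v_Q=u+v_Q(y)\,q,\qquad v_Q(y)=\frac{Q_y\varphi}{Q_y\psi},\qquad G_Q(s,y)=\frac{q(s)}{Q_y\psi},\qquad\delta_y=\varphi-v_Q(y)\psi.$$
*In particular, $|\delta_y|\le\psi$.*

The two sums in Lemma 2 rest on the total variance argument of [1]. The bound on total influence resembles the one for monotone decision trees in [13].

**Lemma 2.** *For every $Q$ and $s$,*
$$\max_yI_Q(y)\le1,\qquad\sum_yI_Q(y)\le\frac{\sqrt H}2,\qquad\sum_yW_Q(y)\le\frac54.$$

The next two lemmas collect standard tools.

**Lemma 3.** *Let $F$ be a bounded measurable function of finitely many independent variables $Y=(Y_j)$. Let $Y'$ be an independent copy of $Y$, and let $y^\circ$ be a fixed argument. Form $Y^t$ by independently keeping each $Y_j$ with probability $t$, and replacing it by $y_j^\circ$ otherwise. Put*
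$$D_j^t=F(Y^t;\,j\leftarrow Y_j')-F(Y^t;\,j\leftarrow y_j^\circ),$$
*where the arrow replaces coordinate $j$. Then*
$$\operatorname{Var}F(Y)\le\sum_j\mathbb E(D_j^1)^2,\qquad\mathbb EF(Y)-F(y^\circ)=\int_0^1\sum_j\mathbb ED_j^t\,dt.$$
*If also $\sum_j\sup_{x_j'}|F(x)-F(x;\,j\leftarrow x_j')|^2\le\omega$ for all $x$, then for $\lambda>0$,*
$$\Pr\big(|F(Y)-\mathbb EF(Y)|>\lambda\big)\le2e^{-\lambda^2/(2\omega)}.$$

The variance bound is the Efron–Stein inequality [3, Theorem 3.1]. The tail bound is [3, Theorem 6.7], applied to $F$ and $-F$. For the identity, give coordinate $j$ its own probability $t_j$. The expectation is affine in each $t_j$, with partial derivative $\mathbb ED_j^t$ on the diagonal. Integrating along the diagonal gives the formula.

**Lemma 4 (Le Cam's method).** *Suppose that two instances have data laws with relative entropy at most $1/2$. Then every test between them has average error probability at least $1/4$. If their targets differ by $g$, every estimator has root mean square error at least $g/4$ on one of them.*

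The first claim follows from Pinsker's inequality. The second follows by testing which target is closer to the estimate. We apply the lemma with
$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')}.\tag{2}$$

Lemma 5 is the main technical result. Condition (3) controls the size of the errors, and condition (4) controls traps.

**Lemma 5.** *Let $\hat Q$ be a random transition matrix with independent rows and mean $P$. Suppose that, for some $a,b\ge0$ and every $y$,*
$$\operatorname{Var}(\hat Q_yf)\le a^2(P_y|f|)^2+b^2P_yf^2\qquad\text{for all }f:\mathcal S\to\mathbb R,\tag{3}$$
$$\Pr\Big(\hat Q_yf<\frac{P_yf}6\Big)\le288\Big(a^4+\frac{b^2}{P_yf}\Big)\qquad\text{for all }f:\mathcal S\to(0,1].\tag{4}$$
*Put $\kappa=a^2\sqrt H+b^2H$. Then, for every $s$,*
$$|\mathbb Ev_{\hat Q}(s)-v_P(s)|\le C\kappa,\qquad\mathbb E|v_{\hat Q}(s)-v_P(s)|^2\le C\kappa.$$

Finally, Lemma 6 is the usual relative entropy bound, which ignores cancellation across states.

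**Lemma 6.** *Let $P^\circ$ be the average of $N$ independent transition matrices $\hat P_i$ with mean $P$ and $|\hat P_i-P|\le\Delta P$, where $0<\Delta\le1/2$. Put*
$$\chi_y=\sum_{z:\,P(y,z)>0}P(y,z)\Big(\frac{P^\circ(y,z)}{P(y,z)}-1\Big)^2.$$
*Then*
$$|v_{P^\circ}(s)-v_P(s)|^2\le\sum_yG_P(s,y)\chi_y,\qquad\mathbb E\exp\Big(\frac{N\chi_y}{4\Delta^2}\Big)\le\sqrt2.$$

## Appendix C: Proof of Main Results

### C.1 Proof of Lemma 1

Let $\tau=\inf\{t\ge0:s_t=y\}$, with $\gamma^\infty=0$. Define
$$q(z)=\mathbb E_z\gamma^\tau,\qquad u(z)=(1-\gamma)\,\mathbb E_z\sum_{t<\tau}\gamma^tr(s_t).$$
Neither function depends on $Q_y$, and $0\le u\le1-q$. The strong Markov property gives $v_Q=u+v_Q(y)q$ and $G_Q(z,y)=q(z)G_Q(y,y)$.

Set $\psi=1-\gamma q$ and $\varphi=(1-\gamma)r(y)+\gamma u$. These functions have the stated ranges, and substitution gives $\delta_y=\varphi-v_Q(y)\psi$. The equation $Q_y\delta_y=0$ yields the formula for $v_Q(y)$. The equation $G_Q(y,y)=1+\gamma(Q_yq)G_Q(y,y)$ yields the formula for $G_Q$. Both $\varphi$ and $v_Q(y)\psi$ lie between $0$ and $\psi$, so $|\delta_y|\le\psi$. ∎

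### C.2 Proof of Lemma 2

Lemma 1 gives $I_Q(y)\le q(s)\le1$. Write $v=v_Q$. Convexity and the Bellman equation give
$$v(y)^2\le(1-\gamma)r(y)^2+\gamma(Q_yv)^2.$$
Since $r^2\le r$, it follows that
$$Q_y\delta_y^2\le\gamma\big(Q_yv^2-(Q_yv)^2\big)\le\gamma Q_yv^2-v(y)^2+(1-\gamma)r(y).$$
Multiply by $G_Q(s,y)$ and sum over $y$:
$$\sum_yG_Q(s,y)\,Q_y\delta_y^2\le v(s)-v(s)^2\le\frac14.$$
Together with $\sum_yG_Q(s,y)=H$, this bounds $\sum_yW_Q(y)$. The Cauchy–Schwarz inequality then bounds $\sum_yI_Q(y)$. ∎

### C.3 Proof of Lemma 5

Values lie in $[0,1]$, so we may assume that $0<\kappa\le1/48$. The case $\kappa=0$ is trivial.

In Steps 1–3, fix $s$, $y$ and arbitrary rows at all states other than $y$. We compare two choices for row $y$: the true row $p=P_y$, and a random row $\hat p$ distributed as $\hat Q_y$. With the functions from Lemma 1, set
$$h=q(s),\quad w=p\psi,\quad x=\frac{p\varphi}w,\quad\delta=\varphi-x\psi,\quad M=\frac1H+p\delta^2,\quad W=\frac{hM}w.$$
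Define $\hat w,\hat x,\hat\delta,\hat M,\hat W$ in the same way from $\hat p$. Thus $W$ and $\hat W$ are the values of $W_Q(y)$ under the two choices.

Put $X=\hat p\delta$, so that $\mathbb EX=0$. Replacing $p$ by $\hat p$ changes the normalized value at $s$ by
$$D=h(\hat x-x)=\frac{hX}{\hat w},\qquad\text{where }\Big|\frac X{\hat w}\Big|\le1.$$

**Step 1) Bound the moments of one row.** We have $1/H\le w\le1$, $M\ge1/H$ and $|\delta|\le\psi\le1$. Also $p|\delta|\le w$ and $p|\delta|\le\sqrt M\le\sqrt HM$. Applying (3) to $\psi$, $\delta^2$ and $\delta$ gives
$$\operatorname{Var}\hat w\le a^2w^2+b^2w\le\kappa w^2,\tag{5}$$
$$\operatorname{Var}(\hat p\delta^2)\le a^2M^2+b^2M\le\kappa M^2,\tag{6}$$
$$\mathbb EX^2\le a^2\sqrt H\,wM+b^2M\le\kappa wM.\tag{7}$$
Condition (3) also gives $\mathbb EX^2\le(a^2+b^2)HM^2$. Multiply this last bound by the term $a^2w^2$ in (5), and multiply (7) by the term $b^2w$. This yields
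$$\mathbb EX^2\cdot\operatorname{Var}\hat w\le a^2(a^2+b^2)Hw^2M^2+\kappa b^2w^2M\le2\kappa^2w^2M^2.\tag{8}$$

**Step 2) Bound the effect of one row.** Let $\mathcal E=\{\hat w<w/6\}$. Since $a^2\sqrt H\le1$, we have $a^4+b^2\le\kappa/H\le\kappa M$. Hence (4) gives
$$h\Pr(\mathcal E)\le288\kappa W.$$
Splitting on $\mathcal E$ and using (7),
$$\mathbb ED^2\le\frac{36h\,\mathbb EX^2}{w^2}+h\Pr(\mathcal E)\le324\kappa W.\tag{9}$$
Because $\mathbb EX=0$,
$$\mathbb ED=h\,\mathbb E\Big[\frac X{\hat w}\Big(1-\frac{\hat w}w\Big)\Big].$$
On $\mathcal E$, the expression in brackets has absolute value at most $1$. Off $\mathcal E$, its absolute value is at most $6|X||\hat w-w|/w^2$. The Cauchy–Schwarz inequality and (8) give
$$|\mathbb ED|\le(6\sqrt2+288)\kappa W\le324\kappa W.\tag{10}$$

**Step 3) Compare $W$ with $\hat W$.** The weight $W$ refers to a matrix whose row $y$ is unperturbed. That matrix varies with $y$, so Lemma 2 cannot yet be used to sum the weights. We show that
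$$W\le24\,\mathbb E\hat W.\tag{11}$$
By (5)–(7) and Chebyshev's inequality, the three events
$$|\hat w-w|\le\frac w2,\qquad|\hat p\delta^2-p\delta^2|\le\frac M2,\qquad X^2\le\frac{wM}{16}$$
hold together with probability at least $1-24\kappa\ge1/2$. Since $\hat\delta=\delta-(X/\hat w)\psi$, we have $\hat\delta^2\ge\delta^2/2-(X/\hat w)^2\psi^2$. Moreover, $\hat p\psi^2\le\hat w$. On the three events, therefore,
$$\hat M\ge\frac12\Big(\frac1H+\hat p\delta^2\Big)-\frac{X^2}{\hat w}\ge\frac M4-\frac M8=\frac M8.$$
As $\hat w\le3w/2$ there, we obtain $\hat W\ge W/12$ with probability at least $1/2$. This proves (11).

**Step 4) Sum over the rows.** Apply Lemma 3 to $F(Q)=v_Q(s)$, with the rows as coordinates and $P$ as the fixed argument. Let $Q^t$ be the resulting random matrix, and let $Q^{t,y}$ be $Q^t$ with row $y$ reset to $P_y$.

Given the other rows, row $y$ of $Q^t$ equals $p$ with probability $1-t$, and is distributed as $\hat p$ otherwise. Thus (11) and Lemma 2 give
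$$\sum_y\mathbb EW_{Q^{t,y}}(y)\le24\,\mathbb E\sum_yW_{Q^t}(y)\le30\qquad\text{for all }t\in[0,1].$$
By (9), (10) and Lemma 3, the variance and the absolute bias of $v_{\hat Q}(s)$ are each at most $324\cdot30\,\kappa$. The absolute bias is also at most $1$, so its square obeys the same bound. ∎

### C.4 Proof of Lemma 6

For $|x|\le1/2$, we have $-\log(1+x)\le-x+x^2$. Hence $\mathrm{KL}(P_y\|P^\circ_y)\le\chi_y$. By the chain rule, the laws of $(\zeta,s_0,\dots,s_\zeta)$ under $P$ and $P^\circ$ have relative entropy at most $\gamma\sum_yG_P(s,y)\chi_y$. Pinsker's inequality proves the first claim.

By Hoeffding's lemma, each $Z=P^\circ(y,z)/P(y,z)-1$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\Delta^2/(2N)}$. Averaging over a centered Gaussian $\lambda$ with variance $N/(2\Delta^2)$ gives $\mathbb Ee^{NZ^2/(4\Delta^2)}\le\sqrt2$. Jensen's inequality over $z$ proves the second claim. ∎

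### C.5 Proof of Theorem 1

Minkowski's inequality gives
$$\mathbb E|\hat P_yf-P_yf|^4\le\Delta^4(P_y|f|)^4.$$
This implies (3) with $a=\Delta$ and $b=0$. By Markov's inequality, the probability in (4) is at most $(6/5)^4\Delta^4$. Apply Lemma 5 with $\kappa=\Delta^2\sqrt H$, and multiply the normalized values by $H$. ∎

### C.6 Proof of Theorem 2

**Step 1) Identify the law of the data.** Given $\hat P_i$, attach to each state $s$ an independent infinite sequence of draws from $\hat P_{i,s}$. In either sampling regime, we can generate the agent's experience by using the next unused draw whenever it leaves $s$. Every state is visited infinitely often, so the retained data are the first $n$ entries of each sequence.

Let $\tilde P_{i,s}$ be the empirical distribution of these entries. These rows are independent over $(i,s)$ and have means $P_s$. The law of total variance gives
$$\operatorname{Var}(\tilde P_{i,s}f)\le\Delta^2(P_s|f|)^2+(\sigma^2+1/n)P_sf^2.$$
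Hence $\bar P=N^{-1}\sum_i\tilde P_i$ has independent rows and satisfies (3), with
$$a^2=\frac{\Delta^2}N,\qquad b^2=\frac{\sigma^2+1/n}N.$$

**Step 2) Verify the trap condition.** Split the agents into two groups, each of size at least $N/3$. Let $0<f\le1$. If $\bar P_yf<P_yf/6$, then the average of $\tilde P_{i,y}f$ is below $P_yf/2$ in *both* groups. For one group, Chebyshev's inequality bounds the probability of this event by $12a^2+12b^2/P_yf$. The groups are independent, so
$$\Pr\Big(\bar P_yf<\frac{P_yf}6\Big)\le\min\Big\{1,\,12a^2+\frac{12b^2}{P_yf}\Big\}^2\le288a^4+\frac{24b^2}{P_yf}.$$
Lemma 5 now gives $\operatorname{err}(V_{\bar P})\le CH(a^2\sqrt H+b^2H)^{1/2}$.

**Step 3) Bound the transient.** The server update is
$$V^{(t+1)}=(1-\beta)V^{(t)}+\beta(r+\gamma\bar PV^{(t)}).$$
This map contracts the maximum norm by the factor $1-\beta/H$ and fixes $V_{\bar P}$. Therefore $\|V^{(T)}-V_{\bar P}\|_\infty\le H(1-\beta/H)^T$. ∎

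### C.7 Proof of Theorem 3

It suffices to prove separate lower bounds for the $\Delta$ term and for the remaining term. We give the first construction for a general block size $m$, since Theorem 4 needs it too.

**Step 1) Construct two walks with different values.** Let $L$ be an integer with $1\le L\le\sqrt{H/2}$. Take the states $-L,\dots,L$, with absorbing endpoints and reward $r=\mathbf 1_{\{L\}}$. An interior state has *drift* $\theta$ if it moves right with probability $(1+\theta)/2$ and left otherwise. Let $\tau$ be the absorption time. When all interior states have drift $\theta$, the normalized value at $0$ is
$$v_\theta=\mathbb E_\theta[\gamma^\tau;\,s_\tau=L].$$

Let $0<\eta<1$. Every path from $0$ to $L$ makes $L$ more right steps than left steps. This fact and reflection give
$$\frac{v_\eta}{v_{-\eta}}=\Big(\frac{1+\eta}{1-\eta}\Big)^L,\qquad v_\eta+v_{-\eta}=\mathbb E_\eta\gamma^\tau.$$
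The same calculation without discounting gives $\mathbb E_\eta s_\tau=L\tanh(L\operatorname{artanh}\eta)$. This is at most $L^2\eta$ by concavity of $\tanh$. Wald's identity yields $\mathbb E_\eta\tau\le L^2$, so $\mathbb E_\eta\gamma^\tau\ge1-L^2/H\ge1/2$. Consequently, if $L\eta\le1$,
$$v_\eta-v_{-\eta}=\tanh(L\operatorname{artanh}\eta)\,\mathbb E_\eta\gamma^\tau\ge\frac{L\eta}4.\tag{12}$$

**Step 2) Hide the drift in the mismatch.** Assume $\Delta>0$. Let the true drift be $\theta=\pm\eta$, where $\eta\le\Delta/4$. Partition the interior into $k\le3L/\min\{m,L\}$ blocks of size at most $m$. Independently for each agent and block, give the entire block a drift $\xi\in\{\pm\Delta/2\}$, with
$$\Pr(\xi=\Delta/2)=\frac12+\frac\theta\Delta.\tag{13}$$
Then $\mathbb E\xi=\theta$, and every relative error is at most $|\xi-\theta|/(1-|\theta|)\le\Delta$.

By (2), each variable $\xi$ contributes at most $22\eta^2/\Delta^2$ to the relative entropy between the two instances. Choose
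$$\eta=\min\Big\{\frac1L,\ \frac\Delta{10\sqrt{Nk}}\Big\}.$$
Even when all the matrices are revealed, the total relative entropy is below $1/2$. Lemma 4 and (12) give
$$\operatorname{err}(\hat V)\ge cH\min\Bigg\{1,\ \Delta\sqrt{\frac{L\min\{m,L\}}N}\Bigg\}\tag{14}$$
on one of the instances. With $m=1$ and $L=\lfloor\sqrt{H/2}\rfloor$, Assumption 1 holds and (14) is the required $\Delta$ term.

**Step 3) Bound the remaining term.** This step uses the standard two-state example, as in [1]. Put $n_0=\min\{n,\lceil\sigma^{-2}\rceil\}$, with $0^{-2}=\infty$. There is nothing to prove if $n_0=\infty$.

If $n_0=n$, take $\hat P_i=P$. Otherwise, let each row of $\hat P_i$ be the empirical distribution of $n_0$ independent draws from the true row. Both choices satisfy Assumption 1. In both cases, the data can be simulated from $Nn_0$ true transitions per state.

Let state $0$ have reward $1$. It moves with probability $\theta$ to an absorbing state with reward $0$, and otherwise stays. Its normalized value is $1/(1+\gamma H\theta)$. Compare
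$$\theta_0=\frac1{4H},\qquad\theta_1=\frac{1+\epsilon}{4H},\qquad\epsilon=\min\Big\{1,\sqrt{\frac H{Nn_0}}\Big\}.$$
The normalized values differ by at least $\epsilon/15$. By (2), the relative entropy is at most $Nn_0\epsilon^2/(3H)\le1/3$. Lemma 4 gives an error of at least $H\epsilon/60$. Since $1/n_0\ge(\sigma^2+1/n)/3$, this is the required bound. ∎

### C.8 Proof of Theorem 4

Part (b) follows from (14) with
$$L=\min\big\{\lfloor\sqrt{H/2}\rfloor,\ \lfloor(|\mathcal S|-1)/2\rfloor\big\}\ge\ell/4.$$
Any unused states are made absorbing.

For part (a), fix $s$. Steps 1 and 2 treat the case $m\le\sqrt H$, in which $m\le\ell$. We may assume there that $\kappa_m\le2^{-10}$, since the bounds on $V_{P^\circ}$ are otherwise trivial.

**Step 1) Change one block of one agent.** Regard $v_{P^\circ}(s)$ as a function $F$ of the independent submatrices, indexed by $j=(i,B)$. Each submatrix ranges over stochastic rows within relative error $\Delta$ of $P$. For any argument of $F$, the averaged matrix $Q$ satisfies $Q\ge P/2$.

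Changing coordinate $j$ replaces $Q$ by $Q+J$. The matrix $J$ is supported on the rows in $B$, has zero row sums, and satisfies
$$|J|\le\epsilon Q,\qquad\text{where }\epsilon=\frac{4\Delta}N\text{ and }m\epsilon\le4\sqrt{\kappa_m}\le\frac18.$$
Make this change one row at a time. By Lemma 1, each change multiplies the value at $s$ by a factor between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$, for every reward function. Taking the reward $\mathbf 1_{\{y\}}$ gives an entrywise bound of the type in [12]:
$$|G_{Q+J}(s,y)-G_Q(s,y)|\le3m\epsilon\,G_Q(s,y).$$
With $\delta_y$ computed under $Q$, the resolvent identity now gives
$$v_{Q+J}(s)-v_Q(s)=\sum_{y\in B}G_{Q+J}(s,y)J_y\delta_y=\sum_{y\in B}G_Q(s,y)J_y\delta_y+R,\tag{15}$$
where $|R|\le3m\epsilon^2I_Q(B)$.

**Step 2) Bound the fluctuation and the bias.** The change in (15) has absolute value at most $2\epsilon I_Q(B)$. Lemma 2 gives $I_Q(B)\le m$ and $\sum_BI_Q(B)\le\ell$. The tail bound of Lemma 3 therefore applies with
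$$\omega=4\epsilon^2Nm\ell=64\kappa_m.$$

For the bias, use the true submatrices as the fixed argument in Lemma 3. Expand both terms of $D_j^t$ by (15), around the averaged matrix $Q$ of $Y^t$. Their linear parts differ by
$$\frac1N\sum_{y\in B}G_Q(s,y)(\hat P_{i,y}'-P_y)\delta_y,$$
where $\hat P_i'$ is the independent copy. This expression has mean zero given $Y^t$. Only the remainders contribute, so the absolute bias is at most $6m\epsilon^2N\ell=96\kappa_m\le3\sqrt{\kappa_m}$. Thus
$$\Pr\big(|v_{P^\circ}(s)-v_P(s)|>3\sqrt{\kappa_m}+\lambda\big)\le2e^{-\lambda^2/(128\kappa_m)}.\tag{16}$$

**Step 3) Treat large blocks.** If $m>\sqrt H$, then $\kappa_m=\Delta^2H/N$. Lemma 6 and Jensen's inequality, with the weights $G_P(s,y)/H$, give
$$\mathbb E\exp\Big(\frac{|v_{P^\circ}(s)-v_P(s)|^2}{4\kappa_m}\Big)\le\sqrt2.\tag{17}$$
In both cases, a union bound over $s$ proves the first claim of (a). Integrating the tail from (16) or (17) gives $\operatorname{err}(V_{P^\circ})\le CH\sqrt{\kappa_m}$.

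**Step 4) Add the sampling error.** Condition on all the $\hat P_i$. The pooled empirical matrix $\bar P$ from C.6 then has independent rows and mean $P^\circ$, and
$$\operatorname{Var}(\bar P_yf)\le\frac{P_y^\circ f^2}{Nn}.$$
Condition (3) holds around $P^\circ$ with $a=0$ and $b^2=1/(Nn)$. Chebyshev's inequality gives (4). Lemma 5 yields
$$\mathbb E|V_{\bar P}(s)-V_{P^\circ}(s)|^2\le\frac{CH^3}{Nn}.$$
The triangle inequality and Step 3 of C.6 complete the proof. ∎

### C.9 Proof of Theorem 5

**Step 1) Prove the upper bound.** Define $\chi_{s,a}$ for each state–action pair as in Lemma 6. For every deterministic stationary policy, that lemma bounds the difference between its normalized values in the true and averaged models by $(H\max_{s,a}\chi_{s,a})^{1/2}$. An optimal policy of the averaged model loses at most twice this amount. The exponential moment in Lemma 6 gives
$$\mathbb E\max_{s,a}\chi_{s,a}\le\frac{4\Delta^2}N\log\big(\sqrt2\,|\mathcal S||\mathcal A|\big).$$
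Jensen's inequality proves the upper bound.

**Step 2) Construct the hard instances.** Use the states and reward of Step 1 of C.7, with
$$L=\lfloor\sqrt H/4\rfloor\ge\frac{\sqrt H}8,\qquad\eta=\min\Big\{\frac1{520L},\ \frac\Delta{10\sqrt N}\Big\}.$$
Draw independent uniform signs $\omega_y$ at the interior states. Action $a\in\{\pm1\}$ at state $y$ has true drift $a\omega_y\eta$. Generate each agent's drift by (13), independently for every state and action.

Only $2N$ of these variables depend on $\omega_y$. Flipping that sign gives relative entropy at most $44N\eta^2/\Delta^2<1/2$. Let $f(y)$ be the probability that $\hat\mu$ selects the action $-\omega_y$ at $y$, and set $f(\pm L)=0$. Lemma 4, applied conditionally on the other signs, gives
$$\mathbb Ef(y)\ge\frac14\qquad\text{for }|y|<L.\tag{18}$$
The expectation here includes the signs. The true drift under $\hat\mu$ is $\eta(1-2f(y))$.

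**Step 3) Bound the cost of a wrong action.** Let $v$ be the normalized value of the policy that has drift $\eta$ everywhere. Put $d_y=v(y+1)-v(y)$ and $\rho=(1-\eta)/(1+\eta)$. At interior states, the Bellman equation reads
$$d_y=\rho\,d_{y-1}+\frac{2(1-\gamma)}{\gamma(1+\eta)}\,v(y).$$
Since $d_{-L}\ge0$, all increments are nonnegative, and
$$\rho\,d_{y-1}\le d_y\le d_{y-1}+4/H.$$
The $2L$ increments sum to $1$. Hence $1\le2Ld_{-L}+8L^2/H$, which gives $d_{-L}\ge1/(4L)$. As $\rho^{2L}\ge1-4L\eta\ge1/2$, every increment is at least $1/(8L)$.

Let $Q$ be the true transition matrix under $\hat\mu$. The resolvent identity gives
$$v(0)-v_Q(0)=\gamma\eta\sum_{|y|<L}G_Q(0,y)f(y)(d_y+d_{y-1})\ge\frac{\gamma\eta H}{4L}\sum_y\frac{G_Q(0,y)}Hf(y).\tag{19}$$

**Step 4) Show that wrong actions are taken often.** Let $Q^0$ be the walk with zero drift. Its mean absorption time from $0$ is $L^2$. Each step before absorption contributes at most $\eta^2$ to the relative entropy of its path law with respect to that of $Q$. By Pinsker's inequality,
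$$\sum_y\frac{G_Q(0,y)}Hf(y)\ge\sum_y\frac{G_{Q^0}(0,y)}Hf(y)-L\eta.\tag{20}$$
The weights on the right are deterministic. Their total over the interior is $1-\mathbb E_{Q^0}\gamma^\tau$.

Choose $\lambda>0$ with $\cosh\lambda=1/\gamma$. Optional stopping for the martingale $\gamma^t\cosh(\lambda s_t)$, run up to time $\tau$, gives $\mathbb E_{Q^0}\gamma^\tau=1/\cosh(\lambda L)$. Moreover,
$$\cosh(\lambda L)\ge1+L^2(\cosh\lambda-1)\ge1+\frac{L^2}H\ge\frac{65}{64}.$$
The interior therefore has total weight at least $1/65$. By (18), the right side of (20) has expectation at least $1/260-L\eta\ge1/520$.

Since $V^*(0)\ge Hv(0)$, inequality (19) now gives
$$\mathbb E\big[V^*(0)-V^{\hat\mu}(0)\big]\ge\frac{c\,\eta H^2}L\ge c\min\Big\{H,\ \frac{\Delta H^{3/2}}{\sqrt N}\Big\}.$$
This bound holds on average over the signs, and hence for at least one choice of them. ∎
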